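# SAME PREDICTOR, ANY BATCH: WHEN LORA FACTORIZATION DICTATES ACTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Refactorizing a low-rank adaptation (LoRA) update preserves its predictions but can alter the examples that a gradient-based active learner buys. We ask whether it can dictate them. For wide adapters and $N$ candidates with independent Gaussian gradients, we find the sharp threshold at which refactorization makes posterior-variance acquisition buy a prescribed batch of size $b$. A quadratic Gaussian width of the allowed refactorizations must exceed $\sqrt{2\log\binom Nb}$. With $L$ blocks of rank $r$, the transition occurs at $Lr^2\asymp b\log(N/b)$. Changing the selector offers little protection. At the same order, every selector that reads only the raw gradient Gram and treats candidates symmetrically can be made to buy every batch. Selection by gradient norm is asymptotically the most resistant such rule. Under small refactorizations, it withstands asymptotically twice as many free parameters as the variance rule. On a designed pool, one scalar rescaling suffices to buy any subset.

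## 1 INTRODUCTION

Whoever stores a LoRA update $\Delta W=BA$ (Hu et al., 2022) also chooses its factors. Anonymous (2026) showed that this choice matters for active learning: two factorizations of one update can buy different labels, at very different costs. Suppose that we name the batch first. Is there a factorization that buys it?

The answer separates irreproducibility from control. If only a few batches are available, the predictor still largely determines what is labeled. If all are available, the supplier of an adapter who knows the pool can choose its next training set, and no test of predictions will reveal the choice.

No candidate has a parameter of its own. With $L$ blocks of rank $r$, refactorization changes the gradient Gram through only
$$D=Lr(r+1)/2$$
numbers, shared by the whole pool. These numbers must win $b$ successive competitions, each depending on the earlier winners.

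For wide Gaussian pools, we show that the critical scale is $D\asymp b\log(N/b)$. Theorem 1 proves sufficiency for every symmetric selector, and Proposition 2 shows that its constants are optimal. Theorem 2, our main result, gives the exact threshold for the variance rule. Theorem 3 shows that the randomness of the pool is essential to the converse: a designed pool needs only $D=1$.

## 2 REFACTORIZATIONS AND REACHABLE BATCHES

### 2.1 From different purchases to prescribed purchases

Block $m\le L$ has a rank-$r$ update $U_m\Sigma_mV_m^\top\in\mathbb R^{n\times n}$, written as a reduced SVD. Its rank-$r$ factorizations are
$$B_m=U_m\Sigma_m^{1/2}Q_m,\qquad A_m=Q_m^{-1}\Sigma_m^{1/2}V_m^\top,\qquad Q_m\in GL(r).$$
We call $Q=(Q_m)$ a *gauge*. The identity gauge gives balanced factors.

There are $N$ candidates and a history $H$ of $h$ examples. Example $i$ has effective gradients $G_{im}$ and factor gradients $(G_{im}A_m^\top,B_m^\top G_{im})$. Put
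$$a^+_{im}=U_m^\top G_{im},\qquad a^-_{im}=V_m^\top G_{im}^\top,\qquad \Lambda^\pm_m=\Sigma_m^{1/2}(Q_mQ_m^\top)^{\pm1}\Sigma_m^{1/2}.$$
The raw Gram of the concatenated factor gradients is
$$K_Q(i,j)=\sum_{m,\pm}\big\langle\Lambda_m^\pm,\ a^\pm_{im}(a^\pm_{jm})^\top\big\rangle_F.\tag{1}$$

In a *Gaussian pool*, all entries of all $G_{im}$ are independent $\mathcal N(0,1)$. These are the output gradients of the linear model $\sum_m\langle B_mA_m,X_m\rangle_F$ at standard Gaussian inputs.

A *selector* is a Borel map from Grams to batches of $b$ candidates. It is *symmetric* if it commutes with permutations of the candidates outside a Lebesgue-null set, which allows arbitrary tie-breaking. Given a nonempty Borel set $\Gamma$ of gauges, a batch is *reachable* if the selector returns it on $K_Q$ for some $Q\in\Gamma$. Batches are unordered.

The *variance rule* is the selector studied by Anonymous (2026). It rescales the Gram to a matrix $\widehat K$ with unit diagonal and repeatedly buys the unpurchased candidate maximizing
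$$v_i(S)=\lambda^{-1}\big[1-\widehat K_{iS}(\lambda I+\widehat K_{SS})^{-1}\widehat K_{Si}\big].$$
Here $\lambda>0$, and $S$ consists of $H$ and the earlier purchases. The rule is symmetric when $h\ge1$, since each tie is then a nontrivial analytic equation. So are farthest-first selection and exact log-determinant maximization. The *norm rule*, which buys the $b$ largest diagonal entries of $K_Q$, is also symmetric.

### 2.2 Two widths of a gauge set

Regard $\Lambda_Q=(\Lambda_m^\pm)_{m,\pm}$ as a vector in $\mathbb R^{2D}$ with the Frobenius inner product. Set
$$\theta_Q=\Lambda_Q/\|\Lambda_Q\|,\qquad \Theta=\{\theta_Q:Q\in\Gamma\}.$$
All components are positive definite, so **any two elements of $\Theta$ have nonnegative inner product.**

Let $g$ be standard Gaussian in $\mathbb R^{2D}$, and let $\zeta$ be a centered Gaussian field with covariance $\langle\theta,\theta'\rangle^2$. Define the linear and quadratic widths
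$$w_1=\mathbb E\sup_\Theta\langle g,\theta\rangle,\qquad w_2=\mathbb E\sup_\Theta\zeta(\theta).$$
Small refactorizations form the set
$$\Gamma_\delta=\{Q:e^{-\delta}I\preceq Q_mQ_m^\top\preceq e^\delta I\text{ for all }m\}.$$

**Proposition 1 (sizes of the widths).** Always $w_1\le w_2\le\sqrt2\,w_1$. If all gauges are allowed and $D\ge2$, then
$$\sqrt{D/2-1}-\tfrac12\le w_1\le\sqrt D.$$
The upper bound also holds for $D=1$. If all singular values are equal and $\Gamma=\Gamma_\delta$ with $\delta\le1$, then
$$w_1^2=(1+O(\delta))\,c_r\delta^2D,\qquad w_2^2=(2+O(\delta))\,c_r\delta^2D,$$
with absolute implied constants. Here $c_r>0$, $c_1=2/\pi$, and $c_r\to64/(9\pi^2)$. Appendix A.2 gives the proof.

## 3 HOW FACTORIZATION DICTATES THE BATCH

Throughout this section the pool is Gaussian. Write
$$\ell=\log(N/b),\qquad z=\sqrt{2\log\tbinom Nb},\qquad\text{so that}\quad 2b\ell\le z^2\le2b(\ell+1).$$
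In asymptotic statements, all parameters except $n$ may depend on $N$. *With high probability* means with probability tending to one when first $n\to\infty$ (as a lower limit) and then $N\to\infty$.

### 3.1 Every symmetric selector can be steered

**Theorem 1 (any selector, any batch).** Fix a symmetric selector, and let $\mathcal F$ contain a fraction $p>0$ of all batches. Some member of $\mathcal F$ is reachable with probability at least
$$1-\exp\!\Big[-\tfrac12\big(w_1-\sqrt{2\log(1/p)}\big)_+^2\Big]-\epsilon_n,\qquad \epsilon_n=C\sqrt{\frac{Lr^3(N+h)^3}{n}},$$
where $C$ is absolute. For one prescribed batch, $\sqrt{2\log(1/p)}=z$. If $w_1\ge2z$, all batches are simultaneously reachable with probability at least $1-e^{-w_1(w_1-2z)/2}-\epsilon_n$.

**Why the selector does not matter.** At large width, the fluctuations of $K_Q$ are a linear Gaussian image of $\theta_Q$. Symmetry fixes the measure of the event that the purchase lies in $\mathcal F$, although its shape may be complicated. Because the correlations between gauges are nonnegative, an inequality of Neeman (2014) shows that half-spaces are the hardest events of that measure to hit. Appendix A.3 gives the proof.

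The simultaneous statement allows the target to depend on the gradients and labels. For example, it may consist entirely of mislabeled candidates. Coarser goals cost less. If a domain contains half the pool and $b\le N/4$, the batches inside it have $p\ge3^{-b}$. Thus $D=O(b)$ suffices to confine all purchases to that domain, whatever the pool size.

For scale, the AG News study of Anonymous (2026) has $L=56$, $r=8$, $N=1000$ and $b=128$. With all gauges allowed, these counts give $w_1>31.2$ and $z<27.7$. In the wide Gaussian model, every symmetric selector can therefore be steered to a prescribed batch with probability above $0.99$. This calculation concerns the model and makes no claim about that study's actual gradients.

**Proposition 2 (both constants are optimal).** Fix $\varepsilon>0$, let $\ell\to\infty$, and use the norm rule.

1. If $w_1\le(1-\varepsilon)z$, a prescribed batch is unreachable with high probability.
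2. If $\Gamma\subseteq\Gamma_\delta$ with $\delta\to0$, and $w_1\le(2-\varepsilon)z$, some batch is unreachable with high probability.

Thus no symmetric selector has a higher threshold than the norm rule. Appendix A.4 gives the proof.

### 3.2 The exact threshold for the variance rule

**Theorem 2 (sharp threshold).** Use the variance rule with $h\ge1$. Suppose that
$$b\to\infty,\qquad \ell\to\infty,\qquad \ell=o(b+h),\qquad D=O(b\ell).$$
For every gauge set $\Gamma$, prescribed batch $T$ and fixed $\varepsilon>0$, with high probability:

- $T$ is reachable if $w_2\ge(1+\varepsilon)z$;
- $T$ is unreachable if $w_2\le(1-\varepsilon)z$.

**Why the quadratic width appears.** At large width, the rule buys the candidate whose vector of correlations with $S$ is shortest. Beating the outsiders requires shortening each target's standardized vector by about $\sqrt\ell$. Over the batch, this amounts to a displacement of $\sqrt{b\ell}$. Lengths fluctuate across gauges with covariance approximately $\langle\theta,\theta'\rangle^2/2$, so the best available displacement is $w_2/\sqrt2$.

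The difficulty is to turn this average advantage into $b$ exact wins. Appendix A.5 does so without following the greedy path. A change of measure shows that, once the average advantage is present, buying exactly $T$ has probability $e^{-o(b\ell)}$. A small reserved share of the randomness then supplies the remaining corrections.

**The number of free parameters.** Keep the assumptions on $b$, $h$ and $\ell$. When all gauges are allowed, the two theorems and Proposition 1 give:

| Free parameters | Outcome for the variance rule, with high probability |
|---|---|
| $D\le(1-\varepsilon)b\ell$ | A prescribed batch is unreachable |
| $D\ge(4+\varepsilon)b\ell$ | A prescribed batch is reachable |
| $D\ge(16+\varepsilon)b\ell$ | Every batch is reachable |

For equal singular values and $\Gamma_\delta$ with small fixed $\delta$, the threshold for a prescribed batch is explicit:
$$D_{\rm variance}=(1+O(\delta))\frac{b\log(N/b)}{c_r\delta^2},\qquad D_{\rm norm}=(2+O(\delta))\frac{b\log(N/b)}{c_r\delta^2}.$$
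The assumption $D=O(b\ell)$ loses nothing in either family, because Theorem 1 covers larger $D$.

## 4 ONE SCALAR CONTROLS A DESIGNED POOL

The rank-one constructions of Anonymous (2026) compare two purchase paths. The same model class contains pools on which one scalar selects among all subsets.

**Theorem 3 (one scalar, every subset).** For every $N$, $\lambda>0$ and $\delta>0$, there are a rank-one update with balanced factors $(B,A)$, a pool of $N$ candidates and one history example with the following property. For every subset $T$ of the pool, some $c\in[1,1+\delta]$ makes the variance rule at $(cB,A/c)$ buy exactly $T$ in its first $|T|$ steps. Each of these steps has a unique winner.

**Why one number suffices.** The scalar encodes $T$ as a sum of geometrically spaced weights. The rule buys the weight nearest to that sum, and conditioning subtracts it. Appendix A.6 gives the construction. Its margins are exponentially small in $N$.

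## 5 RELATED WORK

**Factorization-dependent decisions.** Anonymous (2026) introduces the acquisition problem, proves label-cost separations and gives an invariant Gram. That work also searches 81 rescalings for changes in domain quotas. It does not characterize the reachable batches. Following the use of rescaling symmetries by Dinh et al. (2017), Kim (2026) proves that any gradient-norm ranking of model components is attainable, using a separate scale for each component. Examples have no such scales, which is why a threshold arises here. Yadav et al. (2024) manipulate influence rankings by changing the model while approximately retaining its accuracy. Our intervention preserves every prediction.

**Gaussian comparison.** Theorem 1 applies Neeman's (2014) extension of Borell's (1985) noise-stability inequality. The link to LoRA is that factor metrics lie in the positive semidefinite cone. Gaussian approximation of Wishart matrices is due to Jiang & Li (2015) and Bubeck et al. (2016); Meyer (2026) gives a nonasymptotic bound. We also use Schechtman's (1989) increment argument, the Lipschitz property of Gaussian smoothing (see Salman et al., 2019), and the sprinkling idea from random graph theory. Neeman's inequality alone gives the sufficient condition in $w_1$, which Theorem 2 shows can miss the true threshold by a factor approaching $\sqrt2$.

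**Parameterized algorithms.** One parameter can produce exponentially many outputs of a clustering algorithm (Balcan et al., 2017). Theorem 3 uses the familiar idea of extracting digits from a real parameter. It realizes that idea within an exact symmetry of the predictor.

## 6 DISCUSSION

In the wide Gaussian model, replacing one symmetric rule on the raw Gram by another cannot prevent steering once $D$ is a large multiple of $b\log(N/b)$. The invariant Gram of Anonymous (2026) avoids this conclusion because it uses information beyond the raw Gram.

The results have three limits. First, the pool is isotropic and very wide, so its Gram is close to a multiple of the identity and selection depends on small fluctuations. Structured pools may behave differently, and we report no experiments. Some width condition is necessary: when the pool exceeds the feature dimension, leverage scores give a nontrivial invariant selector, since the column space of $K_Q$ does not depend on $Q$. Second, Theorems 1 and 2 establish that a gauge exists but give no efficient search procedure. Third, for the full gauge group we evaluate $w_2$ only within a factor of two.

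## 7 CONCLUSION

For wide Gaussian pools, the freedom to refactorize a LoRA update becomes the freedom to choose its next batch at $Lr^2\asymp b\log(N/b)$. The quadratic width locates the transition exactly for posterior-variance acquisition. The linear width locates it for the most resistant symmetric selector.

## A PROOFS

**Reading guide.** Appendix A.1 reduces the Gram to a Gaussian field. Appendices A.2–A.4 prove the width estimates and the results for general selectors. Appendix A.5 proves the sharp threshold, and Appendix A.6 gives the designed pool.

### A.1 Gaussian tools and the wide limit

Write $\gamma$ for standard Gaussian measure and $\Phi$ for the normal distribution function. We use the following published facts (Adler & Taylor, 2007; Vershynin, 2018; Neeman, 2014).

- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
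- **Sudakov–Fernique.** If two bounded Gaussian fields have the same mean function, the one with larger increment variances has the larger expected supremum.
- **Talagrand's comparison.** If $R_\theta-R_{\theta'}$ is centered and subgaussian with parameter $\|\theta-\theta'\|$ on $\Theta$, then $\mathbb E\sup_{\theta,\theta'}|R_\theta-R_{\theta'}|\le Cw_1$.
- **Neeman's inequality.** Let $X_1,\dots,X_k$ be jointly Gaussian standard vectors with $\mathbb EX_iX_j^\top=\rho_{ij}I$ and all $\rho_{ij}\ge0$. Among sets of prescribed Gaussian measures, parallel half-spaces maximize $\Pr(X_i\in\mathcal A_i\text{ for all }i)$.

Apply the last fact to complements and pass to a countable limit. For a standard Gaussian matrix $Z$, countably many $\theta_t\in\Theta$ and Borel sets $\mathcal A_t$, this gives
$$\Pr(\exists t:Z\theta_t\in\mathcal A_t)\ \ge\ \Pr\big(\exists t:\langle g,\theta_t\rangle+\Phi^{-1}(\gamma(\mathcal A_t))>0\big).\tag{2}$$

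**Lemma 1 (Gaussian form of the Gram).** Let $Z_{ij}=Z_{ji}$ be independent standard Gaussian vectors in $\mathbb R^{2D}$, indexed by $i\le j$. Put $X_{ij}(\theta)=\langle Z_{ij},\theta\rangle$ for $i\ne j$, and $X_{ii}(\theta)=\sqrt2\langle Z_{ii},\theta\rangle$. With $n'=n-r$, there is a coupling under which
$$K_Q=n'\operatorname{tr}(\Lambda_Q)\,I+\sqrt{n'}\,\|\Lambda_Q\|\,X(\theta_Q)\quad\text{for all }Q\tag{3}$$
with probability at least $1-\epsilon_n$. Here the trace is summed over components.

*Proof.* Put $\nu=r(N+h)$. We may assume $n\ge3\nu$, since otherwise the bound is trivial.

Write each $G_{im}$ in orthonormal bases extending $U_m$ and $V_m$. The matrices $a^+_{im}$ and $a^-_{im}$ share only the corner $U_m^\top G_{im}V_m$. Stacking over $i$, the $\nu\times\nu$ matrix of products $a^\pm_{im}(a^\pm_{jm})^\top$ therefore equals $W_m^\pm+C_m^\pm(C_m^\pm)^\top$. The $2L$ matrices $W_m^\pm$ are independent Wishart matrices with $n'$ degrees of freedom. They are independent of the stacked corners, and each $C_m^\pm$ is a standard Gaussian $\nu\times r$ matrix.

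Let $\Omega$ be symmetric Gaussian with independent upper-triangular entries, of variance one off the diagonal and two on it. The matrices $W_m^\pm$ and $n'I+\sqrt{n'}\Omega$ have equal means and covariances, so their relative entropy is the difference of their entropies. With $x_j=(n'-j+1)/2$, the Wishart entropy is
$$\frac{\nu(\nu+1)}2\log2+\frac{\nu(\nu-1)}4\log\pi+\sum_{j\le\nu}\Big[\log\Gamma(x_j)-\frac{n'-\nu-1}2\frac{\Gamma'(x_j)}{\Gamma(x_j)}+\frac{n'}2\Big],$$
where $\Gamma(\cdot)$ is Euler's function. By Stirling's expansion, the bracket equals
$$\frac{\nu-j+1}2\log\frac{n'}2+\frac j2+\frac12\log2\pi+O(\nu^2/n).$$
The total is $\frac{\nu(\nu+1)}4\log(2\pi en')+\frac\nu2\log2+O(\nu^3/n)$. Its first two terms are the Gaussian entropy.

Next, conditionally on the corners, removing a shift $CC^\top$ from the Gaussian matrix costs relative entropy $\|CC^\top\|_F^2/(4n')$. This has mean $O(\nu^3/n)$. Sum over the $2L$ matrices and apply Pinsker's inequality to both replacements. Substitution into (1) gives (3). ∎

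In Appendices A.3–A.5 we work in model (3). Selectors are extended to matrices that are not positive semidefinite by the norm rule, which preserves symmetry.

**The variance rule at large width.** Suppose a Gram is proportional to $I+\beta X$. As $\beta\to0$, we have $\widehat K_{iS}=\beta X_{iS}+O(\beta^2)$ for $i\notin S$, and $(\lambda I+\widehat K_{SS})^{-1}=I/(1+\lambda)+O(\beta)$. Hence
$$\lambda v_i(S)=1-\frac{\beta^2}{1+\lambda}\big[\|X_{iS}\|^2+O(\beta)\big],\tag{4}$$
uniformly over bounded $X$.

In (3), $0<\beta\le(n')^{-1/2}$, because $\|\Lambda_Q\|\le\operatorname{tr}\Lambda_Q$. Call $\|X_{iS}(\theta)\|^2$ the *energy* of $i$. For fixed $Z$, equation (4) has two consequences:

- For all large $n$, at every gauge, each purchase has energy within one of the minimum.
- At a fixed gauge, a minimum-energy path without ties is the variance rule's path for all large $n$.

By Fatou's lemma, it suffices to prove unreachability for the first kind of path and reachability for the second.

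### A.2 Proof of Proposition 1

For $\rho=\langle\theta,\theta'\rangle\in[0,1]$, the two fields have increment variances $2(1-\rho)$ and $2(1-\rho)(1+\rho)$. Sudakov–Fernique gives $w_1\le w_2\le\sqrt2w_1$.

**All gauges.** Every $\theta$ lies in the product of positive semidefinite cones. The projection of $g$ onto that product has expected squared norm $D$, by sign symmetry. Thus $w_1\le\sqrt D$.

Scaling all $Q_m$ to infinity shows that the closure of $\Theta$ contains every unit vector $(\Lambda^+,0)$ with positive semidefinite components. Let $g_+$ be the positive semidefinite part of the corresponding half of $g$. Then
$$\sup_\Theta\langle g,\theta\rangle\ge\|g_+\|-\langle g,\theta_I\rangle_-,$$
where the last term covers the case $g_+=0$. Since $\mathbb E\|g_+\|^2=D/2$ and $\operatorname{Var}\|g_+\|\le1$, the lower bound follows.

**Small gauges.** Write $Q_mQ_m^\top=e^{\Xi_m}$ with $\|\Xi_m\|_{\rm op}\le\delta$. In orthonormal sum and difference coordinates, $\theta_Q$ is proportional to $(\cosh\Xi_m,\sinh\Xi_m)_m$. After normalization,
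$$\theta_Q=(Lr)^{-1/2}(I+E_m,\ \Xi_m+E'_m)_m,\qquad \|E_m\|_{\rm op},\|E'_m\|_{\rm op}=O(\delta^2).$$
Let $\kappa_r$ be the expected nuclear norm of a standard Gaussian element of the symmetric $r\times r$ matrices. Duality of the operator and nuclear norms gives $w_1=(\delta+O(\delta^2))\sqrt{L/r}\,\kappa_r$. Thus
$$c_r=\frac{2\kappa_r^2}{r^2(r+1)}.$$
We have $\kappa_1=\sqrt{2/\pi}$, and the semicircle law gives $\kappa_r\sim\frac{4\sqrt2}{3\pi}r^{3/2}$. Finally, $\rho=1-O(\delta^2)$ throughout $\Theta$, so Sudakov–Fernique gives $w_2=(\sqrt2+O(\delta^2))w_1$. ∎

### A.3 Proof of Theorem 1

At each gauge, the law of (3) is absolutely continuous and invariant under candidate permutations. The purchased batch is therefore uniform. The event that it belongs to $\mathcal F$ has the form $Z\theta_Q\in\mathcal A_Q$ with $\gamma(\mathcal A_Q)=p$, where $Z$ has rows $Z_{ij}$.

Choose countably many gauges whose images are dense in $\Theta$. By (2), the probability of missing $\mathcal F$ is at most
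$$\Pr\Big(\sup_\Theta\langle g,\theta\rangle\le\Phi^{-1}(1-p)\Big).$$
Use $\Phi^{-1}(1-p)\le\sqrt{2\log(1/p)}$ and concentration.

For all batches, the union bound gives failure probability at most
$$e^{z^2/2}e^{-(w_1-z)^2/2}=e^{-w_1(w_1-2z)/2}.$$
The coupling error $\epsilon_n$ is paid once. ∎

### A.4 Competitors and the proof of Proposition 2

A gauge could favor a target by weakening its competitors. The next lemma rules this out.

**Lemma 2 (a strong competitor survives every gauge).** Fix $\eta\in(0,1)$, and suppose $\ell\to\infty$ and $w_1=O(\sqrt{b\ell})$. Let $\varphi:\mathbb R^k\to\mathbb R$ be 1-Lipschitz with $\gamma(\varphi\ge1)\ge e^{-(1-\eta)\ell}$. Let $Z_1,\dots,Z_{N-b}$ be independent standard Gaussian $k\times2D$ matrices. For large $N$, uniformly in $k$ and $\varphi$,
$$\Pr\big(\forall\theta\in\Theta\ \exists i:\ \varphi(Z_i\theta)>0\big)\ge1-e^{-4b\ell}.$$

*Proof.* The function $f(x)=(\sum_i\varphi(x_i)_+^2)^{1/2}$ is 1-Lipschitz. Under $\gamma$,
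$$\mathbb Ef^2\ge(N-b)e^{-(1-\eta)\ell}\ge be^{\eta\ell}/2.$$
Its variance is at most one, so $\mathbb Ef/\sqrt{b\ell}\to\infty$.

Stack the $Z_i$ into $Z$. For unit vectors $\theta,\theta'$, the vectors $u=Z(\theta+\theta')/2$ and $u'=Z(\theta-\theta')/2$ are independent. Given $u$, the increment $f(u+u')-f(u-u')$ is odd and 2-Lipschitz in $u'$. It is therefore centered and subgaussian with parameter $\|\theta-\theta'\|$. Talagrand's comparison yields
$$\mathbb E\sup_\Theta|f(Z\theta)-\mathbb Ef|\le Cw_1+1.$$
This supremum is 1-Lipschitz in $Z$. Except with probability $e^{-4b\ell}$, it is at most $Cw_1+1+\sqrt{8b\ell}<\mathbb Ef$. Then $f(Z\theta)>0$ throughout $\Theta$. ∎

**Proof of Proposition 2.** The norm rule ranks candidates by $\langle Z_{ii},\theta\rangle$. Take $0<\eta<\min(\varepsilon,1)/2$ and $\varphi(x)=x-(1-\eta)\sqrt{2\ell}$. Then $\gamma(\varphi\ge1)=e^{-((1-\eta)^2+o(1))\ell}$, so Lemma 2 applies to the outsiders of each batch.

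Take a union bound over the at most $e^{b(\ell+1)}$ batches. With high probability, whenever any batch $T$ is bought at any $\theta$, each of its members scores above $(1-\eta)\sqrt{2\ell}$. Consequently
$$\langle g_T,\theta\rangle>(1-\eta)\sqrt{2b\ell},\qquad g_T=b^{-1/2}\sum_{i\in T}Z_{ii}.\tag{5}$$
For prescribed $T$, the vector $g_T$ is standard Gaussian. The supremum of the left side is $w_1+O_P(1)$, which proves part 1.

For part 2, let $T$ contain the $b$ lowest scores at $\theta_I$. The number of scores below $-(1-\eta)\sqrt{2\ell}$ is binomial with mean at least $be^{\eta\ell}$. Hence $\langle g_T,\theta_I\rangle\le-(1-\eta)\sqrt{2b\ell}$ with high probability.

The component of $g_T$ orthogonal to $\theta_I$ remains standard Gaussian on that subspace. Also, $e^{-\delta}\Lambda_I\preceq\Lambda_Q\preceq e^\delta\Lambda_I$ gives $\langle\theta,\theta_I\rangle\ge e^{-2\delta}\to1$. Therefore
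$$\sup_\Theta\langle g_T,\theta\rangle\le w_1-(1-\eta-o(1))z+O_P(1).$$
This contradicts (5) when $w_1\le(2-\varepsilon)z$. ∎

### A.5 Proof of Theorem 2

**Lemma 3 (lengths form a quadratic field).** Let $Z$ be a standard Gaussian $M\times d$ matrix with $d\le M$. From $Z^\top Z$ and independent auxiliary randomness, one can construct a centered Gaussian field $\zeta$ with covariance $\langle\theta,\theta'\rangle^2$ such that
$$\mathbb E\sup_{\|\theta\|=1}\Big(\sqrt M-\|Z\theta\|-\frac{\zeta(\theta)}{\sqrt2}\Big)^2\le C\Big(\frac{d^2}M+\log2d\Big).$$

*Proof.* Bartlett's decomposition (Muirhead, 1982) gives $Z^\top Z=R^\top R$, where $R$ is upper triangular with independent entries, $R_{ij}\sim\mathcal N(0,1)$ for $i<j$, and $R_{ii}\sim\chi_{M-i+1}$. Put $Y_0=R-\sqrt MI$. For unit $\theta$,
$$0\le\|R\theta\|-\sqrt M-\theta^\top Y_0\theta\le\frac{\|Y_0\|_{\rm op}^2}{2\sqrt M}.$$
By concentration, the largest absolute diagonal entry of $Y_0$ has $L^4$ norm $O(d/\sqrt M+\sqrt{\log2d})$. Together with the usual Gaussian operator-norm bound, this gives $\mathbb E\|Y_0\|_{\rm op}^4=O(d^2)$.

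Replace the diagonal of $Y_0$ by fresh $\mathcal N(0,1/2)$ variables, obtaining $Y$. Then $\zeta(\theta)=-\sqrt2\,\theta^\top Y\theta$ has the required covariance, and the preceding bounds control the error. ∎

**Grouping the steps.** Choose integers $q\to\infty$ with
$$q^3=o\big(\min\{b,\ \ell,\ (b+h)/\ell\}\big),$$
and put $b_0=\lfloor(1-q^{-1/2})b/q\rfloor$. Divide the last $qb_0=(1-o(1))b$ steps into $q$ consecutive groups of size $b_0$. The earlier steps form group zero.

Step $j$ conditions on $k_j=h+j-1$ examples. In groups $a\ge1$ we have $k_j\ge(b+h)/\sqrt q$, so $k_j/\ell\to\infty$. Within each such group, $k_j$ varies by a factor $1+O(q^{-1/2})$.

An order of $T$ assigns its members to these groups. There are at most $(q+1)^b=e^{o(b\ell)}$ assignments. For $a\ge1$, let $E_a$ consist of the unordered pairs within group $a$, together with the pairs joining it to $H$ or an earlier group. These sets are disjoint and depend only on the assignment. Their sizes are
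$$M_a=\sum_{j\text{ in group }a}k_j\ge b_0(b+h)/\sqrt q\gg D.$$

Let $Z_a$ have rows $Z_e$, $e\in E_a$. Lemma 3 gives independent fields $\zeta_1,\dots,\zeta_q$ with
$$\mathbb E\sum_{a=1}^q\sup_\Theta\Big(\sqrt{M_a}-\|Z_a\theta\|-\frac{\zeta_a(\theta)}{\sqrt2}\Big)^2
=O\Big(b\ell\,\frac{q^{5/2}\ell}{b+h}+q\log(b\ell)\Big)=o(b\ell).\tag{6}$$

**What buying $T$ requires.** Fix a small $\eta>0$. Cramér's moderate-deviation estimate gives
$$\Pr(\chi_k\le\sqrt k-u)=e^{-(1+o(1))u^2}\qquad\text{when }u\to\infty,\ u=o(\sqrt k).$$
Since $w_1\le\sqrt D$, Lemma 2 applies to $\varphi(x)=\sqrt{k_j}-(1-\eta)\sqrt\ell-\|x\|$ at each step outside group zero. Apply it to the outsiders of $T$, and take a union bound over the at most $2^b$ possible sets of earlier purchases in $T$. Except with probability $e^{-3b\ell}$, every such set $S$ (with history included) and every $\theta$ admit an outsider $i$ with
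$$\|X_{iS}(\theta)\|<\sqrt{k_j}-(1-\eta)\sqrt\ell.$$

On this event, consider a path that buys $T$ with energies within one of the minimum. At each step $j$ outside group zero, its winner has length at most $\sqrt{k_j}-(1-2\eta)\sqrt\ell$ for large $N$. Summing squares within a group, and using the near constancy of $k_j$, gives
$$\|Z_a\theta\|\le\sqrt{M_a}-(1-3\eta)\sqrt{b_0\ell}\qquad(1\le a\le q).\tag{7}$$

**Unreachability below the threshold.** For a fixed assignment, define
$$F=\sup_\Theta\ q^{-1/2}\sum_{a=1}^q\big(\sqrt{M_a}-\|Z_a\theta\|\big).$$
This is 1-Lipschitz in $Z$. The field $q^{-1/2}\sum_a\zeta_a$ has the law of $\zeta$, so (6) gives $\mathbb EF=w_2/\sqrt2+o(z)$. On the other hand, (7) forces
$$F\ge(1-3\eta-o(1))z/\sqrt2.$$
If $w_2\le(1-\varepsilon)z$ and $\eta=\varepsilon/6$, concentration bounds the probability of this by $e^{-c\varepsilon^2b\ell}$. A union bound over the $e^{o(b\ell)}$ assignments proves unreachability.

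**A change of measure.** Now suppose $w_2\ge(1+\varepsilon)z$. Fix one assignment, and use only off-diagonal coordinates from here on. Let $\mathcal A$ be the set of arrays on which the minimum-energy path has no ties and buys $T$ with this assignment. Ties are null because $h\ge1$. By symmetry,
$$\gamma(\mathcal A)\ge(q+1)^{-b}\tbinom Nb^{-1}=e^{-(1+o(1))b\ell}.$$

Put $\alpha_a=\sqrt{b_0\ell/M_a}$, which tends to zero uniformly in $a$. Let $\gamma_\alpha$ be the centered product Gaussian measure with variance $(1-\alpha_a)^2$ on $E_a$ and variance one elsewhere.

Apply the derivation of (7) at a single $\theta$. Since $e^{-3b\ell}=o(\gamma(\mathcal A))$, at least half of the mass of $\mathcal A$ satisfies
$$\|x_{E_a}\|\le\sqrt{M_a}\,\big(1-(1-3\eta)\alpha_a\big)\quad\text{for every }a.$$
On that part,
$$\begin{aligned}
\log\frac{d\gamma_\alpha}{d\gamma}(x)
&=\sum_a\Big[-M_a\log(1-\alpha_a)-\tfrac12\big((1-\alpha_a)^{-2}-1\big)\|x_{E_a}\|^2\Big]\\
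&\ge\sum_aM_a\alpha_a^2\,(1-6\eta-O(\alpha_a))=(1-6\eta-o(1))\,b\ell.
\end{aligned}$$
Neither $\mathcal A$ nor $\gamma_\alpha$ depends on $\eta$. Letting $\eta$ decrease to zero gives
$$\gamma_\alpha(\mathcal A)\ge e^{-o(z^2)}.\tag{8}$$

**Reserving randomness.** Fix $s\in(0,1)$ with $(1-s)(1+\varepsilon)>1$. Write $Z=\sqrt{1-s}\,Z'+\sqrt s\,Z''$ with independent standard Gaussian matrices. For $Y\sim\gamma$, set
$$y(\theta)=\sqrt{1-s}\,Z'\theta,\qquad \psi(y)=\sqrt s\,\Phi^{-1}\big(\Pr(y+\sqrt s\,Y\in\mathcal A)\big).$$
The function $\psi$ is finite and 1-Lipschitz. Indeed, by the Neyman–Pearson lemma, translating a set by $u$ changes $\Phi^{-1}$ of its Gaussian measure by at most $\|u\|$.

Replace $\Theta$ by a countable dense subset. Given $Z'$, inequality (2) applied to $Z''$ bounds the probability of hitting $\mathcal A$ from below by $\Pr(V_1>0\mid Z')$, where
$$V_1=\sup_\Theta\big[\psi(y(\theta))+\sqrt s\,\langle g,\theta\rangle\big].$$
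Let $\zeta_0$ be an independent copy of $\zeta$, and put
$$V_2=\sup_\Theta\big[\psi(y(\theta))+\sqrt{s/2}\,\zeta_0(\theta)\big].$$
Since $2(1-\rho)\ge1-\rho^2$, Sudakov–Fernique gives $\mathbb E[V_1\mid Z']\ge\mathbb E[V_2\mid Z']$. Both conditional variances are at most one. It therefore suffices to show that $V_2\ge cz$ with high probability, for some fixed $c>0$.

**Choosing the gauge.** Construct the fields in (6) from $Z'$. Define
$$\tau=\frac{\sqrt{2qb_0\ell}}{(1-s)w_2}\le\frac1{(1-s)(1+\varepsilon)}<1,\qquad
\zeta^\circ=\frac\tau{\sqrt q}\sum_{a=1}^q\zeta_a+\sqrt{1-\tau^2}\,\zeta_0.$$
The field $\zeta^\circ$ has the law of $\zeta$. Let $\theta_*$ be the first point, in a fixed enumeration of $\Theta$, at which it is within one of its supremum. Then $\zeta^\circ(\theta_*)=w_2+O_{L^2}(1)$.

The residual fields $\zeta_a-\tau\zeta^\circ/\sqrt q$ and $\zeta_0-\sqrt{1-\tau^2}\,\zeta^\circ$ are independent of $\zeta^\circ$ and have pointwise variance at most one. Hence
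$$\zeta_a(\theta_*)=\frac{\tau w_2}{\sqrt q}+O_{L^2}(1),\qquad \zeta_0(\theta_*)=\sqrt{1-\tau^2}\,w_2+O_{L^2}(1).\tag{9}$$
Together with (6), this gives
$$\sum_{a=1}^q\Big(\|Z'_a\theta_*\|-\sqrt{M_a}+\frac{\sqrt{b_0\ell}}{1-s}\Big)^2=o_P(z^2).\tag{10}$$

**Matching the changed measure.** The point $\theta_*$ depends on $Z'$ only through the matrices $Z_a'^\top Z'_a$. Conditionally on these matrices and the auxiliary randomness, the $Z'_a$ are independent and invariant under left rotations. Thus the directions of the vectors $Z'_a\theta_*$ are independent and uniform. The remaining coordinates of $Z'\theta_*$ are independent standard Gaussians.

Form $y^\circ$ from $y(\theta_*)$ by keeping each direction and replacing the length on $E_a$ by an independent $\sigma_a\chi_{M_a}$, where $\sigma_a^2=(1-\alpha_a)^2-s$. Then $y^\circ$ is a centered product Gaussian vector with variances at most one, and $y^\circ+\sqrt s\,Y\sim\gamma_\alpha$. Moreover,
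$$\sigma_a\sqrt{M_a}=\sqrt{1-s}\,\Big(\sqrt{M_a}-\frac{\sqrt{b_0\ell}}{1-s}\Big)+o\big(\sqrt{b_0\ell}\big)$$
uniformly in $a$. Since $\chi_{M_a}=\sqrt{M_a}+O_{L^2}(1)$, equation (10) gives
$$\|y(\theta_*)-y^\circ\|=o_P(z).\tag{11}$$

Let $\mu=\mathbb E\psi(y^\circ)$. If $\mu<0$, concentration gives
$$\gamma_\alpha(\mathcal A)=\mathbb E\,\Phi\big(\psi(y^\circ)/\sqrt s\big)\le\Pr\big(\psi(y^\circ)>\mu/2\big)+\Phi\big(\mu/(2\sqrt s)\big)\le2e^{-\mu^2/8}.$$
By (8), $\mu\ge-o(z)$. Concentration, (11) and the Lipschitz property now give $\psi(y(\theta_*))\ge-o_P(z)$. Finally, (9) yields
$$V_2\ge\sqrt{s(1-\tau^2)/2}\;w_2-o_P(z).$$
The coefficient is bounded away from zero and $w_2\ge z$. This proves reachability. ∎

### A.6 Proof of Theorem 3

**Construction.** Index the history example by $0$. For small $\eta>0$, put $\omega_i=\eta4^i$ and $\omega(T)=\sum_{i\in T}\omega_i$. Define symmetric matrices $E,F$ with zero diagonal by
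$$E_{0i}=\eta^3(1+\omega_i^2/2),\qquad F_{0i}=-\eta^3\omega_i,\qquad E_{ij}=\eta^3\sqrt{2\omega_i\omega_j},\qquad F_{ij}=0$$
for distinct candidates $i,j$.

For small $\eta$, both $I+E-F$ and $I+E+F$ are positive definite. Realize them as the Grams of unit vectors $(x_i)$ and $(y_i)$, respectively, all orthogonal to a unit vector $e$. Following the tangent-input construction of Anonymous (2026), take
$$(B,A)=(e,e^\top),\qquad X_i=x_ie^\top+ey_i^\top.$$
At $(cB,A/c)$, the output $\langle BA,X_i\rangle_F$ has factor gradients $(x_i/c,\ cy_i^\top)$. Their normalized Gram is
$$I+E+tF,\qquad t=\frac{c^4-1}{c^4+1}.$$
Given $T$, choose $c$ so that $t=\omega(T)$. For small $\eta$, all these values of $c$ lie in $[1,1+\delta]$.

**The purchase path.** Suppose that the purchases so far form $P\subsetneq T$, and put $R=\omega(T\setminus P)$. Apply (4) with $\beta=\eta^3$. The rule minimizes
$$(1+\omega_i^2/2-t\omega_i)^2+2\omega_i\omega(P)+O(\eta^3)=1-R^2+(\omega_i-R)^2+O(\eta^3),$$
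where the constants depend only on $N$ and $\lambda$.

Let $j=\max(T\setminus P)$. Then $0\le R-\omega_j<\omega_j/3$, whereas $|\omega_i-R|\ge3\omega_j/4$ for every $i\ne j$. Candidate $j$ wins by at least
$$\big(\tfrac9{16}-\tfrac19\big)\omega_j^2-O(\eta^3)\ge7\eta^2-O(\eta^3).$$
This is positive for one sufficiently small $\eta$, simultaneously for all $T$ and $P$. By induction, the rule buys $T$ in decreasing order. ∎
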